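\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The second-order Fano inequality for c-q channels]{Optimal Dimension Dependence of the Second-Order Fano Inequality for Classical-Quantum Channels}
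\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Datta and Rouz\'e derived their strong converse for classical-quantum degraded broadcast channels from a second-order Fano-type inequality. If a code for $n$ uses of a channel with $d$-dimensional output has geometric average success probability at least $\e^{-L}$, then the logarithm of its size exceeds its mutual information by at most $2\sqrt{d}\sqrt{nL}+L$. We determine how far the coefficient $2\sqrt d$ can be lowered. For $L\le n$ we bound the excess by $O(\sqrt{nL}\log d)$. In the limit $n\to\infty$ followed by $L\to\infty$, the best coefficient valid for all channels lies between $\log(d-1)/\sqrt2$ and $(\log d+8)/\sqrt2$. We then construct channels whose information variance is $O(\log d)$ for every input distribution, but whose coefficient is still of order $\log d$, even for deterministic encoders. Hence the square root of the variance, which controls the coefficient for such encoders when the outputs commute, does not control it in general. For degraded broadcast channels with output dimensions at most $d$, where $d\ge3$, the worst-case strong converse exponent at small distance $\eta$ from the capacity region lies, to leading order in $\eta$, between $2\eta^2/(\log d+8)^2$ and $2\eta^2/\log^2(d-1)$.
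\end{abstract}

\maketitle

\section{Introduction}

When one sender addresses several receivers through a noisy medium, a converse theorem identifies rates at which they cannot all be served. Most such theorems begin with Fano's inequality, which compares the size of a code with the mutual information between the message and the channel output. This comparison is accurate only when the probability of error is small. For classical degraded broadcast channels, Ahlswede, G\'acs and K\"orner \cite{AGK76} removed that restriction by the blowing-up method, which leaves a remainder of order $\sqrt n\log^{3/2}n$ at blocklength $n$. Liu, van Handel and Verd\'u \cite{LHV18} reduced the remainder to order $\sqrt n$ by means of reverse hypercontractivity.

Beigi, Datta and Rouz\'e \cite{BDR18} carried the latter method over to classical-quantum (c-q) channels. Cheng, Datta and Rouz\'e \cite{CDR19} extended it to randomized encoders. These are needed in broadcasting, where one receiver's message acts as randomness in the code seen by the other. Consider a uniform message $M\in\cM$, a channel with $d$-dimensional output $B$, and a code with error at most $\eps$ under the geometric average criterion (see Section~\ref{sec:not}). In natural units, their inequality is
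\begin{equation}\label{eq:CDR}
\log|\cM|-I(M;B^n)\le 2\sqrt d\,\sqrt{nL}+L,\qquad L:=\log\frac1{1-\eps}.
\end{equation}
They deduced an exponential strong converse for c-q degraded broadcast channels. Its exponent is of order $\eta^2/d$ at a small distance $\eta$ from the outer region of Yard, Hayden and Devetak \cite{YHD11}.

The factor $\sqrt{nL}$ has the right order as $n\to\infty$ and $\eps\to1$, as noted in \cite{LHV18}. This paper is about the coefficient in front of it. We ask how this coefficient must grow with the dimension, and whether it can be replaced, channel by channel, by the square root of an information variance.

The answer to the first question is $\log d/\sqrt2$, up to an additive constant. The answer to the second is yes for deterministic encoders and commuting outputs, and no in general. The counterexample applies complex conjugation to its output with probability one half and tells the receiver whether it did so. For one channel use, this coin has no effect on the information variance. For two correlated uses, it produces fluctuations of the largest order that the dimension permits.

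Second-order expansions for c-q channels \cite{TT15}, and the recent strong converse theorems for general quantum channels \cite{CT26,BT26}, compare the size of a code with the capacity. Inequality \eqref{eq:CDR} compares it with the mutual information of that particular code, which may be far smaller. The distinction matters here, since at capacity the one-letter variance does give the second-order term \cite{TT15}. We know of no earlier bound of the form \eqref{eq:CDR} for general c-q channels that is both of order $\sqrt n$ and logarithmic in $d$.

\smallskip
\textbf{Organization of the paper:} Section~\ref{sec:not} fixes notation and lists the results that we quote, and Section~\ref{sec:main} summarizes what we prove. The upper bound is in Section~\ref{sec:fano} and the examples are in Section~\ref{sec:lower}. Section~\ref{sec:dbc} treats broadcast channels. The appendices contain an analytic estimate and the comparison with commuting outputs.

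\section{Notations and Definitions}\label{sec:not}

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are natural. The logarithm of a positive semi-definite operator is taken on its support. We write $\|\cdot\|_p$ for the Schatten norms, $D(\cdot\|\cdot)$ for the quantum relative entropy, $h_2$ for the binary entropy, and $\Phi$ for the standard normal distribution function. Constants implied by $O(\cdot)$ are absolute unless a subscript indicates otherwise.

A c-q channel $\W$ maps each $x\in\cX$ to a state $\rho^x$ on $\cH_B$, where $d:=\dim\cH_B\ge2$. Put
\[
\Lambda(\W):=\min\{\Tr T:\ T\ge\rho^x\text{ for all }x\},\qquad\text{so that}\quad 1\le\Lambda(\W)\le\min\{d,|\cX|\}.
\]
For a distribution $p$ on $\cX$, let $\rho^p:=\sum_xp(x)\rho^x$. The \emph{information variance} is
\[
V(p,\W):=\sum_xp(x)\Big(\Tr\big[\rho^x(\log\rho^x-\log\rho^p)^2\big]-D(\rho^x\|\rho^p)^2\Big).
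\]
We write $V(\W):=\sup_pV(p,\W)$, where $p$ ranges over all distributions, whether or not they achieve capacity.

\begin{lemm}[Araki--Lieb--Thirring inequality \cite{Ara90}]\label{lem:ALT}
If $X,Y\ge0$ and $r\ge1$, then $\Tr[(Y^{1/2}XY^{1/2})^r]\le\Tr[Y^rX^r]$.
\end{lemm}

\begin{theo}[Second-order achievability \cite{TT15}]\label{th:TT}
Suppose that $D(\rho^x\|\rho^p)=\chi$ for all $x\in\cX$, so that $p$ achieves the capacity $\chi$, and that $V(p,\W)>0$. For each $\eps\in(0,1)$ there are codes of blocklength $n$ with deterministic encoders, average error probability at most $\eps$, and
\[
\log|\cM|\ge n\chi+\sqrt{nV(p,\W)}\,\Phi^{-1}(\eps)-o(\sqrt n).
\]
\end{theo}

\subsection{Codes and the Fano coefficient}

\begin{defn}
A code consists of a message set $\cM$, a distribution $q$ with full support on a finite set $\cK$, codewords $x^n(m,k)\in\cX^n$, and a POVM $\{\Pi_m\}_{m\in\cM}$ on $B^n$. For $j=(m,k)$ write
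\[
m(j):=m,\qquad w_j:=\frac{q(k)}{|\cM|},\qquad \rho_j:=\bigotimes_{i=1}^n\rho^{x_i(j)},\qquad p_j:=\Tr[\rho_j\Pi_m].
\]
The code is an \emph{$(n,\eps)$-code} if it satisfies the geometric average criterion
\begin{equation}\label{eq:geo}
\sum_jw_j\log p_j\ge-L,\qquad L=\log\frac1{1-\eps}.
\end{equation}
Its encoder is \emph{deterministic} if $|\cK|=1$.
\end{defn}

Maximal error at most $\eps$, meaning $p_j\ge1-\eps$ for all $j$, implies \eqref{eq:geo}. The entropies of a code refer to the state $\sum_jw_j|m(j)\rangle\langle m(j)|\otimes\rho_j$. In particular, $\log|\cM|-I(M;B^n)=H(M|B^n)$.

Let $\Delta_\W(n,\eps)$ be the supremum of $H(M|B^n)$ over all $(n,\eps)$-codes. The \emph{Fano coefficient} of $\W$ is
\[
\kappa(\W):=\limsup_{\eps\to1}\ \limsup_{n\to\infty}\ \frac{\Delta_\W(n,\eps)}{\sqrt{nL}}.
\]
Restricting to deterministic encoders defines $\kappa_0(\W)\le\kappa(\W)$. Inequality \eqref{eq:CDR} gives $\kappa(\W)\le2\sqrt d$.

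\subsection{Degraded broadcast channels}

A c-q degraded broadcast channel (c-q DBC) is a map $x\mapsto\rho^x_{BC}$ such that one quantum channel takes $\rho^x_B$ to $\rho^x_C$ for every $x$. An $(n,R_B,R_C,\eps)$ code has codewords $x^n(m,k)$, with $\log|\cM|=nR_B$ and $\log|\cK|=nR_C$, and POVMs on $B^n$ and $C^n$. For every pair $(m,k)$, the two POVMs must return $m$ and $k$ with joint probability at least $1-\eps$.

The capacity region $\cC_\W$ is the closure of the set of rate pairs attainable with $\eps\to0$. The region $\cC^{\rm ent}_\W$ used in \cite{CDR19} is the closure of the set of non-negative pairs satisfying
\begin{equation}\label{eq:YHD}
R_B\le I(X;B|U),\qquad R_C\le I(U;C)
\end{equation}
for some state $\sum_xp(x)|x\rangle\langle x|\otimes\rho_U^x\otimes\rho^x_{BC}$. By \cite[Theorems 1 and 2]{YHD11}, every non-negative pair that satisfies \eqref{eq:YHD} with a classical $U$ belongs to $\cC_\W$, and $\cC_\W\subseteq\cC_\W^{\rm ent}$.

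\section{Main Results}\label{sec:main}

\noindent\textbf{Result 1 [Optimal dimension dependence, Theorems \ref{th:fano} and \ref{th:erasure}].} Every $(n,\eps)$-code with $0<L\le n$ has $H(M|B^n)=O(\sqrt{nL}\log d)$. Taking the supremum over channels of output dimension $d$,
\[
\frac{\log(d-1)}{\sqrt2}\ \le\ \sup_\W\kappa(\W)\ \le\ \frac{\log d+8}{\sqrt2}.
\]

\medskip
\noindent\textbf{Result 2 [The variance does not control the coefficient, Theorem \ref{th:conj}].} For every $r\ge1$ there is a channel $\W_r$ with $d=2^{r+1}$ such that
\[
V(\W_r)\le r\qquad\text{and}\qquad\kappa_0(\W_r)\ge\frac r4\log\frac43 .
\]
Thus $\kappa_0/\sqrt V$ is unbounded, whereas $\kappa_0\le\sqrt{2V}$ when the outputs commute.

\medskip
\noindent\textbf{Result 3 [Broadcast channels, Corollary \ref{co:exp} and Proposition \ref{pr:dbc}].} Consider a c-q DBC with output dimensions at most $d$, where $d\ge3$. Suppose that the rates of a code remain outside $\cC_\W$ after each is lowered by $\eta$ (stopping at zero). Then its maximal error exceeds $1-\e^{-nf}$, where
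\[
f=(2-o(1))\frac{\eta^2}{(\log d+8)^2}\qquad(\eta\to0).
\]
Here $\log d+8$ cannot be replaced by a number smaller than $\log(d-1)$, even if $\cC_\W$ is replaced by $\cC^{\rm ent}_\W$.

\medskip
\textbf{Proof Ingredients:} In place of smoothing the decoder, we tilt purifications of the codewords by operators built from the tilted ensemble itself. We then undo the tilt one channel use at a time. A single analytic function controls both how far each site moves and how much the entropy changes when it is moved back.

Several of the ideas have antecedents. The tilt minimizes a variant of the sandwiched R\'enyi divergence radius, whose fixed-point equation appears in \cite{MO21}. Integral representations of R\'enyi quantities also underlie \cite{CT26}. Site-by-site comparisons are familiar from the Wasserstein continuity of entropy \cite{PW16,DMTL21}, and continuity of conditional entropy in the angle between states is used in \cite{SBV21}. The analytic function is of the type used in recoverability theorems \cite{Wil15}. The example in Result 2 rests on the difference between parallel and antiparallel spins found by Gisin and Popescu \cite{GP99}.

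\section{A Fano-Type Inequality with Logarithmic Dimension Dependence}\label{sec:fano}

\begin{theo}\label{th:fano}
There is an absolute constant $c$ such that every $(n,\eps)$-code for a c-q channel $\W$, with $0<L\le n$, satisfies
\[
\log|\cM|\le I(M;B^n)+\sqrt{\frac{nL}2}\,\Big(\log\Lambda(\W)+8+c\,(L/n)^{1/8}\log d\Big).
\]
In particular, $\kappa(\W)\le(\log\Lambda(\W)+8)/\sqrt2$.
\end{theo}

\begin{remark}
The encoders and the error criterion are those of \cite{CDR19}. The numbers $8$ and $1/8$ are not optimized, and $(\log d+8)/\sqrt2$ falls below $2\sqrt d$ from $d=15$ on. Sharpness of the leading constant refers to the limit $\eps\to1$. We do not determine the best coefficient of $\sqrt n$ at a fixed $\eps$.
\end{remark}

Until the last step of the proof, we assume that $0<\rho^x\le T$ for all $x$, where $\Lambda:=\Tr T\le d$. We set $\gamma:=\frac12\log\Lambda$. Fix purifications $\psi^x$ of $\rho^x$ on $BR$, and let $\psi_j:=\bigotimes_i\psi^{x_i(j)}$.

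\subsection{Tilting the code}

\begin{lemm}\label{lem:tilt}
For each $s\in(0,1)$ there are unit vectors $\phi_j$ on $B^nR^n$ with the following properties.
\begin{enumerate}
\item[(i)] The operators $\tau_m:=\sum_{j:m(j)=m}w_j\Tr_{R^n}|\phi_j\rangle\langle\phi_j|$ and $\sigma:=\sum_m\tau_m$ are positive definite, and $\phi_j$ is a multiple of $\tau_{m(j)}^{s/2}\sigma^{-s/2}\psi_j$.
\item[(ii)] Let $h(s)$ be the conditional entropy $H(M|B^n)$ of $\sum_m|m\rangle\langle m|\otimes\tau_m$. Then $\int_0^sh(u)\,du\le L$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\alpha=1/(1-s)$. For a state $\omega>0$ on $B^n$ and positive weights $a=(a_j)$, define
\[
A_m:=\omega^{-s/2}\Big(\sum_{j:m(j)=m}w_ja_j\rho_j\Big)\omega^{-s/2},\qquad A:=\bigoplus_mA_m,
\]
\[
F(s,\omega,a):=\log\|A\|_\alpha-\sum_jw_j\log a_j,\qquad\Gamma(s):=\inf_{\omega,a}F(s,\omega,a).
\]

\emph{Bounds on $\Gamma$.} By H\"older's inequality and Lemma~\ref{lem:ALT},
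\[
\sum_jw_ja_jp_j=\sum_m\Tr\big[A_m\,\omega^{s/2}\Pi_m\omega^{s/2}\big]\le\|A\|_\alpha\Big(\sum_m\Tr\big[\omega\Pi_m^{1/s}\big]\Big)^s\le\|A\|_\alpha .
\]
Concavity of the logarithm and \eqref{eq:geo} give $F\ge-L$. For an upper bound, take $\omega=\Id/d^n$ and $a_j=1$, and use $\|A\|_\alpha\le\|A\|_1$. Thus
\begin{equation}\label{eq:Gamma}
-L\le\Gamma(s)\le sn\log d .
\end{equation}

\emph{Existence of a minimizer.} Since $F$ is invariant under rescaling $a$, normalize $\sum_jw_ja_j=1$. Let $\lambda_0>0$ be the least eigenvalue of any $\rho_j$. Then
\[
\|A\|_\alpha\ge\frac{\|A\|_1}{|\cM|d^n}\ge\frac{\lambda_0\Tr\omega^{-s}}{|\cM|d^n}.
\]
The term $-\sum_jw_j\log a_j$ is non-negative, and it diverges if some $a_j\to0$. Hence, for $s$ in a compact subinterval of $(0,1)$, the infimum is attained in a fixed compact set on which $F$ is smooth. In particular, $\Gamma$ is locally Lipschitz.

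\emph{Stationarity.} Choose a minimizer, rescale $a$ so that $\|A\|_\alpha=1$, and put $\tau_m:=A_m^\alpha$ and $\sigma:=\sum_m\tau_m$. Then $A_m=\tau_m^{1-s}$ and $\Tr\sigma=1$. At fixed $s$, the differential of $\log\|A\|_\alpha$ is $\sum_m\Tr[\tau_m^s\,dA_m]$. Stationarity in $a_j$ therefore says that
\[
\phi_j:=\sqrt{a_j}\,\tau_{m(j)}^{s/2}\,\omega^{-s/2}\psi_j
\]
is a unit vector. Moreover,
\[
\sum_{j:m(j)=m}w_j\Tr_{R^n}|\phi_j\rangle\langle\phi_j|=\tau_m^{s/2}A_m\tau_m^{s/2}=\tau_m .
\]

Next vary $Y=\omega^{-s/2}$ subject to $\Tr Y^{-2/s}=1$. We have $dA_m=dY\,Y^{-1}A_m+A_mY^{-1}dY$, so the Lagrange condition is
\[
Y^{-1}\sigma+\sigma Y^{-1}=\mu\,(Y^{-1}\omega+\omega Y^{-1})
\]
for a real $\mu$. The map $X\mapsto Y^{-1}X+XY^{-1}$ is injective because $Y>0$. Hence $\sigma=\mu\omega$, and taking traces gives $\sigma=\omega$. This proves (i).

\emph{The derivative.} Wherever $\Gamma$ is differentiable, $\Gamma'$ equals $\partial_sF$ at the chosen minimizer. Using $d\alpha/ds=\alpha^2$ and $\partial_sA_m=-\frac12((\log\omega)A_m+A_m\log\omega)$, we find
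\[
\Gamma'(s)=\sum_m\Tr[\tau_m\log\tau_m]-\Tr[\sigma\log\sigma]=-h(s).
\]
By \eqref{eq:Gamma}, $\int_{s'}^sh=\Gamma(s')-\Gamma(s)\le s'n\log d+L$. Letting $s'\to0$ proves (ii).
\end{proof}

\subsection{An estimate for one channel use}

Let $U$ and $E$ be arbitrary quantum systems. By an \emph{ensemble} we mean a unit vector $\xi=(\xi_j)$ in $\bigoplus_j\cH_B\otimes\cH_U\otimes\cH_E$. It determines the operators
\[
\tau_m:=\sum_{j:m(j)=m}\Tr_E|\xi_j\rangle\langle\xi_j|,\qquad\sigma:=\sum_m\tau_m,\qquad\hat\tau_m:=\Tr_B\tau_m,\qquad\hat\sigma:=\Tr_B\sigma .
\]
Let $\cI(\xi)$ be the conditional mutual information $I(M;B|U)$ of the state $\sum_m|m\rangle\langle m|\otimes\tau_m$. Call $\xi$ \emph{faithful} if every $\tau_m$ is positive definite. Call it \emph{dominated} if, in addition, $\tau_m\le T\otimes\hat\tau_m$ for every $m$.

We let $\tau$ and $\hat\tau$ act on the $j$-th summand as $\tau_{m(j)}$ and $\hat\tau_{m(j)}$, while $\sigma$ and $\hat\sigma$ act alike on all summands. For faithful $\xi$, define
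\[
G_\xi(z):=\e^{\gamma z}\,\hat\tau^{z}\hat\sigma^{-z}\sigma^z\tau^{-z}\xi,\qquad z\in\mathbb C .
\]
This is a finite sum of exponentials $\e^{\nu z}$, $\nu\in\mathbb R$, with vector coefficients. It is therefore entire and bounded on vertical strips. For real $t$,
\begin{equation}\label{eq:norms}
\|G_\xi(\ii t)\|=1,\qquad\|G_\xi(\tfrac12+\ii t)\|=\Lambda^{1/4}.
\end{equation}
The first identity holds by unitarity. The second holds because, for $\re z=\frac12$,
\[
\|\hat\tau^{z}\hat\sigma^{-z}\sigma^z\tau^{-z}\xi\|^2=\sum_m\Tr[\hat\tau_m\,\hat\sigma^{-z}\sigma\hat\sigma^{-\bar z}]=\Tr\sigma=1 .
\]

The next lemma is proved in Appendix~\ref{app:key}. Its bound does not depend on $U$, on $E$, or on the number of codewords.

\begin{lemm}\label{lem:key}
There is an absolute constant $c_1$ with the following property. If a faithful ensemble $\xi$ lies within distance $\delta$ of a dominated ensemble, then for all real $t$,
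\[
\|G_\xi(\ii t)-\xi\|\le b(\delta)|t|,\qquad b(\delta):=\gamma+4+c_1\delta^{1/3}\log d .
\]
\end{lemm}

\begin{coro}\label{co:key}
Under the hypothesis of Lemma~\ref{lem:key}, the following hold.
\begin{enumerate}
\item[(i)] $\|G_\xi(s/2)-\xi\|\le\frac s2\,b(\delta)\,\Lambda^{s/4}$ for $0<s<1$.
\item[(ii)] If $\zeta$ is an ensemble with $\langle\xi,\zeta\rangle=\cos\vartheta$, where $0\le\vartheta\le\pi/2$, then $|\cI(\xi)-\cI(\zeta)|\le2\vartheta\,b(\delta+\vartheta)$.
\end{enumerate}
\end{coro}

\begin{proof}
(i) The entire function $(G_\xi(z)-\xi)/z$ has norm at most $b(\delta)$ on $\re z=0$. By \eqref{eq:norms}, its norm on $\re z=\frac12$ is at most $2(\Lambda^{1/4}+1)\le b(\delta)\Lambda^{1/4}$. Apply the three-lines theorem.

(ii) Join $\xi$ to $\zeta$ by the unit-speed arc of a great circle, $\xi_u$ with $0\le u\le\vartheta$. Every $\xi_u$ is within $\delta+\vartheta$ of a dominated ensemble. Along the arc, $\prod_m\det\tau_m$ is a trigonometric polynomial that does not vanish at $u=0$. So $\xi_u$ is faithful for all but finitely many $u$.

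At a faithful point, put $Z=\log\tau-\log\sigma-\log\hat\tau+\log\hat\sigma$. Then $G'_{\xi_u}(0)=(\gamma-Z)\xi_u$. Differentiating the four entropies in $\cI$ and using $\re\langle\dot\xi_u,\xi_u\rangle=0$ gives
\[
\frac d{du}\cI(\xi_u)=2\re\langle\dot\xi_u,Z\xi_u\rangle=-2\re\langle\dot\xi_u,G'_{\xi_u}(0)\rangle .
\]
By Lemma~\ref{lem:key} with $t\to0$, this has modulus at most $2b(\delta+\vartheta)$. Since $\cI$ is continuous, the claim follows by integration.
\end{proof}

\subsection{Proof of Theorem \ref{th:fano}}

Write $H=H(M|B^n)$ for the given code. Let $s>0$ be such that $y:=s\log d\le y_0$, where $y_0\le\frac12$ is a small absolute constant. Take the vectors $\phi_j$ of Lemma~\ref{lem:tilt}.

\emph{Step 1: intermediate ensembles.} Introduce a primed copy of each system $B_iR_i$, and let $S_i$ swap $B_iR_i$ with $B_i'R_i'$. Define
\[
\Xi_0:=\big(\sqrt{w_j}\,\phi_j\otimes\psi_j\big)_j,\qquad\Xi_i:=S_i\,\Xi_{i-1}\quad(1\le i\le n),
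\]
where in $\Xi_0$ the vector $\psi_j$ occupies the primed systems. The entropy $H(M|B^n)$ equals $h(s)$ for $\Xi_0$ and $H$ for $\Xi_n$.

When working at site $i$, we regard these vectors as ensembles with $B=B_i$, with $U$ the other unprimed output systems, and with $E$ everything else. Denote the corresponding functional by $\cI_i$. The vectors $\Xi_{i-1}$ and $\Xi_i$ give the same state on $MU$, so
\begin{equation}\label{eq:tele}
H-h(s)=\sum_{i=1}^n\big(\cI_i(\Xi_{i-1})-\cI_i(\Xi_i)\big).
\end{equation}
Each $\phi_j$ has a positive definite marginal on $B^n$. Hence every ensemble obtained from $\Xi_0$ by swaps is faithful. Both $S_i\Xi_0$ and $\Xi_i$ are dominated at site $i$, because in their $j$-th components $B_i$ is in the state $\rho^{x_i(j)}\le T$ and is uncorrelated with $U$.

\emph{Step 2: the displacement of one site.} Fix $i$. Let $P$ be the projection that, in the $j$-th summand, projects $B_iR_i$ onto $\psi^{x_i(j)}$. Set
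\[
\theta:=\|(\Id-P)\Xi_0\|=\|(\Id-P)\Xi_{i-1}\| .
\]
For $\Xi\in\{\Xi_0,\Xi_{i-1}\}$ we have $\langle\Xi,S_i\Xi\rangle=\|P\Xi\|^2=1-\theta^2$. Thus $\Xi$ is at distance $\sqrt2\,\theta$ from the dominated ensemble $S_i\Xi$.

By Lemma~\ref{lem:tilt}(i), the $j$-th component of $G_{\Xi_0}(s/2)$ is a multiple of $(\hat\tau_{m(j)}^{s/2}\hat\sigma^{-s/2}\psi_j)\otimes\psi_j$. The operators in this expression act on $U$ alone, so $G_{\Xi_0}(s/2)$ lies in the range of $P$. Corollary~\ref{co:key}(i) now gives
\[
\theta\le\|G_{\Xi_0}(s/2)-\Xi_0\|\le\frac s2\,b(\sqrt2\,\theta)\,\e^{y/4}.
\]
As $\theta\le1$ and $b(\sqrt2)=O(\log d)$, it follows that $\theta=O(y)$. We choose $y_0$ so that $\theta\le\frac12$. Substituting $\theta=O(y)$ back into the same inequality yields
\begin{equation}\label{eq:theta}
\theta\le\frac s2\big(\gamma+4+O(y^{1/3}\log d)\big).
\end{equation}

\emph{Step 3: the cost of restoring one site.} Let $\zeta:=P\Xi_{i-1}/\|P\Xi_{i-1}\|$. Its angle with $\Xi_{i-1}$ is $\vartheta=\arcsin\theta\le\theta(1+\theta^2)$. By Corollary~\ref{co:key}(ii) and \eqref{eq:theta},
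\begin{equation}\label{eq:first}
\cI_i(\Xi_{i-1})-\cI_i(\zeta)\le2\vartheta\,b(\sqrt2\,\theta+\vartheta)\le s\big(\gamma+4+O(y^{1/3}\log d)\big)^2 .
\end{equation}

We also have $\Xi_i=P\Xi_{i-1}+S_i(\Id-P)\Xi_{i-1}$. For each $j$, the two terms have orthogonal supports on $B_i'R_i'$, which is part of $E$. Hence the state of $\Xi_i$ on $MBU$ is a mixture of the state of $\zeta$, with weight $1-\theta^2$, and another state.

The conditional entropy of such a mixture exceeds the weighted average of the two conditional entropies by an amount in $[0,h_2(\theta^2)]$. Apply this to both terms of $I(M;B|U)=H(B|U)-H(B|MU)$, a quantity that always lies in $[0,2\log d]$. We obtain
\begin{equation}\label{eq:second}
|\cI_i(\zeta)-\cI_i(\Xi_i)|\le2\theta^2\log d+h_2(\theta^2)=O(y^{5/3}\log d)=s\cdot O(y^{2/3}\log^2d).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:tele}, \eqref{eq:first} and \eqref{eq:second}, there is an absolute constant $c_2$ such that
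\[
h(s)\ge H-ns\big(\gamma+4+c_2y^{1/3}\log d\big)^2 .
\]
The bracket increases with $s$. Integrating and applying Lemma~\ref{lem:tilt}(ii), we get
\begin{equation}\label{eq:param}
H\le\frac Ls+\frac{ns}2\big(\gamma+4+c_2y^{1/3}\log d\big)^2,\qquad0<y=s\log d\le y_0 .
\end{equation}

For a general channel, let $T$ attain $\Lambda=\Lambda(\W)$. Replace $\rho^x$ by $(1-v)\rho^x+v\Id/d$ and $T$ by $(1-v)T+v\Lambda\Id/d$. The standing assumption then holds with the same $\Lambda$. Both $H$ and $\sum_jw_j\log p_j$ are continuous as $v\to0$, so \eqref{eq:param} holds for every channel.

Finally, put $\ell=L/n\le1$ and $c_3=\max\{c_2,\sqrt2/y_0\}$, and choose
\[
b_*=\gamma+4+c_3\ell^{1/8}\log d,\qquad s=\sqrt{2\ell}/b_* .
\]
Then $y\le y_0\ell^{3/8}$, so the bracket in \eqref{eq:param} is at most $b_*$. Therefore $H\le\sqrt{2nL}\,b_*$, which is the theorem with $c=2c_3$. \qed

\section{Lower Bounds on the Fano Coefficient}\label{sec:lower}

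Both examples use the following consequence of Theorem~\ref{th:TT}.

\begin{lemm}\label{lem:lower}
Under the hypotheses of Theorem~\ref{th:TT}, its conclusion also holds with maximal error at most $\eps$. Moreover, $\kappa_0(\W)\ge\sqrt{2V(p,\W)}$.
\end{lemm}

\begin{proof}
Apply Theorem~\ref{th:TT} with $\eps'<\eps$. By Markov's inequality, a fraction at least $1-\eps'/\eps$ of the messages have error at most $\eps$. Keeping only these changes $\log|\cM|$ by a bounded amount. Letting $\eps'\to\eps$ slowly with $n$ gives the first assertion.

Every code satisfies $I(M;B^n)\le\sum_jw_jD(\rho_j\|(\rho^p)^{\otimes n})=n\chi$. The codes just obtained therefore have
\[
H(M|B^n)\ge\sqrt{nV(p,\W)}\,\Phi^{-1}(\eps)-o(\sqrt n).
\]
It remains to recall that $\Phi^{-1}(\eps)/\sqrt{2L}\to1$ as $\eps\to1$.
\end{proof}

\subsection{The dependence on the dimension}

For $d\ge3$, let $\mathcal E_d$ be the classical channel with $d-1$ input letters that erases its input with probability $\frac12$ and otherwise delivers it. Its output dimension is $d$.

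\begin{theo}\label{th:erasure}
For $d\ge3$ we have $\kappa_0(\mathcal E_d)\ge\log(d-1)/\sqrt2$.
\end{theo}

\begin{proof}
For uniform $p$ and any input letter, the log-likelihood ratio takes the values $0$ and $\log(d-1)$ with equal probability. Lemma~\ref{lem:lower} applies with $\chi=\frac12\log(d-1)$ and $V(p,\mathcal E_d)=\frac14\log^2(d-1)$.
\end{proof}

Together with Theorem~\ref{th:fano}, this proves Result 1. Its lower bound is trivial for $d=2$.

\subsection{Random complex conjugation}

Let $\varphi_1,\dots,\varphi_6\in\mathbb C^2$ be unit eigenvectors of the three Pauli matrices, two for each. For $x\in\{1,\dots,6\}^r$, let $\varphi_x=\varphi_{x_1}\otimes\dots\otimes\varphi_{x_r}$, and let $\bar\varphi_x$ be its complex conjugate in the standard basis. Define
\[
\W_r:\quad x\ \longmapsto\ \rho^x=\tfrac12|\varphi_x\rangle\langle\varphi_x|\ \oplus\ \tfrac12|\bar\varphi_x\rangle\langle\bar\varphi_x| .
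\]

\begin{theo}\label{th:conj}
The channel $\W_r$ has output dimension $2^{r+1}$. It satisfies $V(\W_r)\le r$ and $\kappa_0(\W_r)\ge\frac r4\log\frac43$.
\end{theo}

\begin{remark}
The obstruction is not specific to the variance. Let $\W_r^\circ$ be the channel $x\mapsto|\varphi_x\rangle\langle\varphi_x|$. Since $n$ uses of $\W_r^\circ$ are $nr$ uses of a qubit channel, Theorem~\ref{th:fano} gives $\kappa(\W_r^\circ)\le7\sqrt r$. Yet the outputs of $\W^\circ_r$ and $\W_r$ are converted into each other by the positive trace-preserving maps
\[
X\mapsto\tfrac12X\oplus\tfrac12X^{\mathsf T},\qquad\begin{pmatrix}X&*\\ *&Y\end{pmatrix}\mapsto X+Y^{\mathsf T}.
\]
So no channel parameter that is invariant under such conversions determines $\kappa$ or $\kappa_0$ up to a constant factor.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:conj}]
\emph{One use.} Let $p$ be any distribution on $\{1,\dots,6\}^r$, and put $\omega=\sum_xp(x)|\varphi_x\rangle\langle\varphi_x|$. Then $\rho^p=\frac12\omega\oplus\frac12\bar\omega$. The observable $\log\bar\omega$ has the same distribution in $\bar\varphi_x$ as $\log\omega$ has in $\varphi_x$. Hence
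\[
V(p,\W_r)=\sum_xp(x)\big\|(\Id-|\varphi_x\rangle\langle\varphi_x|)(\log\omega)\varphi_x\big\|^2 .
\]
We bound this by the Efron--Stein argument. Let $Q_{x,l}$ project the $l$-th qubit onto the orthogonal complement of $\varphi_{x_l}$, and let $\omega_l=\Id_l\otimes\Tr_l\omega$. Then $\Id-|\varphi_x\rangle\langle\varphi_x|\le\sum_lQ_{x,l}$ and $Q_{x,l}(\log\omega_l)\varphi_x=0$. It follows that
\[
V(p,\W_r)\le\sum_{l=1}^r\Tr\big[\omega(\log\omega-\log\omega_l)^2\big].
\]

Since $\omega$ is a mixture of product states, $\omega\le\omega_l$. Let $(\lambda_a,u_a)$ and $(\mu_b,v_b)$ run over the eigenpairs of $\omega$ and $\omega_l$ with positive eigenvalues. The $l$-th summand is $\E Z^2$, where $Z$ takes the value $\log(\lambda_a/\mu_b)$ with probability $\lambda_a|\langle u_a,v_b\rangle|^2$. With the inverse taken on the support,
\[
\E\e^{Z}=\Tr[\omega^2\omega_l^{-1}]\le1,\qquad\E\e^{-Z}\le\Tr\omega_l=2 .
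\]
As $Z^2\le\e^Z+\e^{-Z}-2$, we have $\E Z^2\le1$. Thus $V(\W_r)\le r$.

\emph{Two uses.} Let $\W'$ be the channel $x\mapsto\rho^x\otimes\rho^x$. A code of length $n$ for $\W'$ is a code of length $2n$ for $\W_r$. Therefore $\kappa_0(\W_r)\ge\kappa_0(\W')/\sqrt2$.

Let $P_{\rm sym}$ project onto the symmetric subspace of two qubits, and let $\Omega$ project onto $(|00\rangle+|11\rangle)/\sqrt2$. Expanding in Pauli matrices gives
\[
\frac16\sum_{a=1}^6|\varphi_a\varphi_a\rangle\langle\varphi_a\varphi_a|=\frac13P_{\rm sym},\qquad
\frac16\sum_{a=1}^6|\varphi_a\bar\varphi_a\rangle\langle\varphi_a\bar\varphi_a|=\frac12\Omega+\frac16(\Id-\Omega).
\]
Every $\varphi_a\otimes\varphi_a$ is symmetric, and every $\varphi_a\otimes\bar\varphi_a$ has weight $\frac12$ on $\Omega$.

Take $p$ uniform. The output of $\W'$ consists of four orthogonal blocks of weight $\frac14$, each containing a pure state. Choose a block uniformly, and measure minus the logarithm of that block's normalized average state. For input $x$, the mean of the outcome is the relative entropy between the output and the average output. Its variance is the term for $x$ in $V(p,\W')$.

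In the two blocks where both uses or neither use is conjugated, the outcome is $r\log3$. In the other two blocks, it is a sum of $r$ independent variables, each equal to $\log2$ or $\log6$ with probability $\frac12$. Its mean there is $\frac r2\log12$. None of this depends on $x$. The two conditional means differ by $\frac r2\log\frac43$, so
\[
V(p,\W')\ge\Big(\frac r4\log\frac43\Big)^2 .
\]
Lemma~\ref{lem:lower}, applied to $\W'$, gives $\kappa_0(\W_r)\ge\sqrt{V(p,\W')}\ge\frac r4\log\frac43$.
\end{proof}

\section{Strong Converse Bounds for Classical-Quantum Degraded Broadcast Channels}\label{sec:dbc}

We now use Theorem~\ref{th:fano} in place of \eqref{eq:CDR} in the argument of \cite{CDR19}. Write $t_+=\max\{t,0\}$, and assume that $d_B,d_C\ge2$.

\begin{theo}\label{th:dbc}
For $0<L\le n$, let
\[
g(d):=\sqrt{\frac L{2n}}\,\big(\log d+8+c\,(L/n)^{1/8}\log d\big).
\]
Every $(n,R_B,R_C,\eps)$ code for a c-q DBC satisfies
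\[
\big((R_B-g(d_B))_+,\ (R_C-g(d_C))_+\big)\in\cC_\W\subseteq\cC_\W^{\rm ent}.
\]
\end{theo}

\begin{proof}
Let the messages $M$ and $K$ be independent and uniform. Each receiver decodes with probability at least $1-\eps$ for every pair of messages. Apply Theorem~\ref{th:fano} to each receiver, with the other message as the encoder's randomness. This gives
\[
n(R_B-g(d_B))\le I(M;B^n)\le I(X^n;B^n|K),\qquad n(R_C-g(d_C))\le I(K;C^n).
\]
These are the inequalities \eqref{eq:YHD} for the c-q DBC $\W^{\otimes n}$, with the classical auxiliary variable $U=K$. Rates attainable for $\W^{\otimes n}$, divided by $n$, are attainable for $\W$.
\end{proof}

\begin{coro}\label{co:exp}
Let $d_B,d_C\le d$ and $0<\eta\le\frac12\log d$. If $((R_B-\eta)_+,(R_C-\eta)_+)\notin\cC_\W$, then every code of length $n$ with rates $(R_B,R_C)$ has maximal error greater than $1-\e^{-nf}$, where
\[
f=\frac{2\eta^2}{\big(\log d+8+c\,\ell_0^{1/8}\log d\big)^2},\qquad\ell_0=\frac{2\eta^2}{\log^2d}.
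\]
\end{coro}

\begin{proof}
We have $f\le\ell_0\le1$. If the maximal error were at most $1-\e^{-nf}$, then Theorem~\ref{th:dbc} would apply with $L=nf$, for which $g(d_B),g(d_C)\le\eta$. This contradicts the hypothesis, since $\cC_\W$ is closed under lowering rates.
\end{proof}

The following example shows that the leading terms in both statements are best possible for large $d$, in the limits $\eps\to1$ and $\eta\to0$ respectively.

\begin{prop}\label{pr:dbc}
Let $d\ge3$ and $\chi=\frac12\log(d-1)$. Let $\W$ deliver the same output of $\mathcal E_d$ to both receivers. Then $\cC^{\rm ent}_\W\subseteq[0,\chi]^2$, and the following hold, also with the receivers exchanged.
\begin{enumerate}
\item[(i)] For each $\eps\in(\frac12,1)$ there are $(n,R_B,0,\eps)$ codes with
\[
R_B\ge\chi+\frac{\Phi^{-1}(\eps)\log(d-1)}{2\sqrt n}-o(n^{-1/2}).
\]
\item[(ii)] For all small $\eta>0$ and all sufficiently large $n$, there are $(n,R_B,0,1-\e^{-nf'})$ codes with $R_B>\chi+\eta$, where $f'=(2+o(1))\eta^2/\log^2(d-1)$ as $\eta\to0$.
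\end{enumerate}
\end{prop}

\begin{proof}
The inclusion follows from $I(X;B|U)\le I(X;B)\le\chi$ and $I(U;C)\le I(X;C)\le\chi$. Part (i) is Lemma~\ref{lem:lower} for $\mathcal E_d$.

For (ii), set $u=\eta/\log(d-1)+\eta^{3/2}$ and $N=\lceil(\frac12+u)n\rceil$. Draw $\lfloor(d-1)^N/2\rfloor$ codewords independently and uniformly. When at least $N$ letters arrive, the probability that another codeword agrees with them is at most $\frac12$. Some code therefore has average success probability at least
\[
\pi_n:=\tfrac12\Pr\big[\mathrm{Bin}(n,\tfrac12)\ge N\big]=\e^{-n(2u^2+O(u^4))-o(n)}.
\]
At least a fraction $\pi_n/2$ of its messages are decoded with probability at least $\pi_n/2$. Keep only those. The resulting rate is at least $\chi+u\log(d-1)-O(u^2)-o(1)$, which exceeds $\chi+\eta$ for small $\eta$ and large $n$. We may take $f'=2u^2+u^3$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

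For a faithful ensemble $\xi$, define
\[
f_\xi(z):=\langle\xi,G_\xi(z)\rangle=\e^{\gamma z}\sum_m\Tr\big[\hat\tau_m^z\hat\sigma^{-z}\sigma^z\tau_m^{1-z}\big].
\]
Let $\xi^0$ be a dominated ensemble within distance $\delta$ of $\xi$. Since $b$ is increasing, we may take $\delta=\|\xi-\xi^0\|\le2$. We shall bound $f_\xi''$ on the imaginary axis.

\emph{Step 1: bounds on a strip.} By \eqref{eq:norms}, $|f_\xi|\le1$ on $\re z=0$ and $|f_\xi|\le\Lambda^{1/4}$ on $\re z=\frac12$.

Suppose that $\tau_m\le T_1\otimes\hat\tau_m$ for all $m$, where $T_1>0$ acts on $B$. For $z=-\frac12+\ii t$, write
\[
\e^{-\gamma z}f_\xi(z)=\sum_m\Tr\Big[\big(\tau_m^{1-\ii t}\hat\tau_m^zT_1^{-1/2}\big)\big(T_1^{1/2}\hat\sigma^{-z}\sigma^z\tau_m^{1/2}\big)\Big].
\]
The squared Hilbert--Schmidt norms of the first factors sum to
\[
\sum_m\Tr\big[\tau_m^2(T_1\otimes\hat\tau_m)^{-1}\big]\le\sum_m\Tr\tau_m=1 .
\]
Those of the second factors sum to $\Tr[T_1\otimes\hat\sigma]=\Tr T_1$, because $\sum_m\sigma^z\tau_m\sigma^{\bar z}=\Id$. By the Cauchy--Schwarz inequality, $|f_\xi(z)|\le\Lambda^{-1/4}(\Tr T_1)^{1/2}$.

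For $\xi^0$ we can take $T_1=T$. For any ensemble we can take $T_1=d\,\Id$, because averaging over the $d^2$ Weyl unitaries on $B$ shows that $\tau_m/d^2\le(\Id/d)\otimes\hat\tau_m$. Hence
\begin{equation}\label{eq:strip}
|f_{\xi^0}|\le\Lambda^{1/4}\quad\text{and}\quad|f_\xi|\le d\qquad\text{on }\re z=\pm\tfrac12 .
\end{equation}

\emph{Step 2: the dominated case.} We adapt the interpolation proof of Bernstein's inequality for entire functions (see \cite{Boa54}). Fix $t\in\mathbb R$, let $f(z)=f_{\xi^0}(z+\ii t)$, and define $\lambda>0$ by $\sinh(\lambda/2)=\Lambda^{1/4}$. Integrate
\[
\frac{f(z)}{z^2\sinh(\lambda z)}
\]
around the rectangle $|\re z|\le\frac12$, $|\operatorname{Im}z|\le(N+\frac12)\pi/\lambda$, and let the integer $N$ tend to infinity.

On the horizontal sides $|\sinh\lambda z|\ge1$, so their contribution vanishes in the limit. On the vertical sides $|\sinh\lambda z|\ge\Lambda^{1/4}\ge|f|$. The sum of the residues therefore has modulus at most $\frac1\pi\int_{\mathbb R}(\frac14+v^2)^{-1}dv=2$.

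The residue at $0$ is $f''(0)/(2\lambda)-\lambda f(0)/6$. For an integer $k\ne0$, the residue at $\ii\pi k/\lambda$ has modulus at most $\lambda/(\pi^2k^2)$. Consequently $|f''(0)|/(2\lambda)\le\lambda/6+\lambda/3+2$. Since $\lambda\le\gamma+2\log(1+\sqrt2)<\gamma+2$, we conclude that
\begin{equation}\label{eq:bern}
|f_{\xi^0}''(\ii t)|\le\lambda^2+4\lambda\le(\gamma+4)^2 .
\end{equation}

\emph{Step 3: perturbation.} We may assume that $\delta>0$. For rectangular matrices $X,Y$ of the same size,
\begin{equation}\label{eq:lip}
\big\|(XX^\dagger)^{\ii t}X-(YY^\dagger)^{\ii t}Y\big\|_2\le\sqrt2\,(1+2|t|)\,\|X-Y\|_2 .
\end{equation}
To see this, note that $\varrho(v)=v|v|^{2\ii t}$ is $(1+2|t|)$-Lipschitz on $\mathbb R$. For Hermitian $H_1,H_2$ with eigenpairs $(\lambda_a,u_a)$ and $(\mu_b,v_b)$,
\[
\|\varrho(H_1)-\varrho(H_2)\|_2^2=\sum_{a,b}|\varrho(\lambda_a)-\varrho(\mu_b)|^2|\langle u_a,v_b\rangle|^2\le(1+2|t|)^2\|H_1-H_2\|_2^2 .
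\]
Apply this to $H_1=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$ and $H_2=\left(\begin{smallmatrix}0&Y\\Y^\dagger&0\end{smallmatrix}\right)$, and keep the upper right block.

An ensemble can be arranged isometrically as a matrix $X$ with rows indexed by $MBU$, $MU$, $BU$ or $U$. In the first two cases $X$ is block diagonal in $m$. Then $XX^\dagger$ is $\bigoplus_m\tau_m$, $\bigoplus_m\hat\tau_m$, $\sigma$ or $\hat\sigma$, respectively. Now
\[
f_\xi(\ii t)=\e^{\ii\gamma t}\big\langle\hat\tau^{-\ii t}\xi,\ \hat\sigma^{-\ii t}\sigma^{\ii t}\tau^{-\ii t}\xi\big\rangle .
\]
The ensembles $\tau^{-\ii t}\xi$ and $\sigma^{\ii t}\tau^{-\ii t}\xi$ both have marginal $\sigma$ on $BU$. So the right-hand vector arises from $\xi$ by three successive maps of the form in \eqref{eq:lip}, and the left-hand vector by one. The same maps produce $f_{\xi^0}(\ii t)$ from $\xi^0$. Hence
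\[
|f_\xi(\ii t)-f_{\xi^0}(\ii t)|=O\big((1+|t|)^3\delta\big).
\]

The function $\e^{z^2}(f_\xi-f_{\xi^0})(z)$ is therefore $O(\delta)$ on $\re z=0$. By \eqref{eq:strip}, it is $O(d)$ on $\re z=\pm\frac12$. The three-lines theorem bounds it by $O(\delta(d/\delta)^{2|\re z|})$ in between. This is $O(\delta)$ when
\[
|\re z|\le r_0:=\frac1{2\log(\e d/\delta)}\le\frac12 .
\]
For $|t|\le1$, Cauchy's estimate for $f_\xi-f_{\xi^0}$ on the disc of radius $r_0$ about $\ii t$ gives
\[
|f_\xi''(\ii t)-f''_{\xi^0}(\ii t)|=O\big(\delta\log^2(\e d/\delta)\big)=O\big(\delta^{2/3}\log^2d\big).
\]
Together with \eqref{eq:bern}, this shows that $|f''_\xi(\ii t)|\le b(\delta)^2$ for $|t|\le1$, for a suitable absolute constant $c_1$.

\emph{Step 4: conclusion.} The function
\[
u(t):=\|G_\xi(\ii t)-\xi\|^2=2-2\re f_\xi(\ii t)
\]
is non-negative and vanishes at $0$, so $u'(0)=0$. Since $|u''|\le2b(\delta)^2$ on $[-1,1]$, we have $u(t)\le b(\delta)^2t^2$ there. For $|t|>1$ the same bound follows from $u\le4$ and $b(\delta)\ge4$. \qed

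\section{Commuting Outputs}

The following bound serves only as a comparison for Theorem~\ref{th:conj}. Its proof is a change-of-measure argument of the kind developed in \cite{TW20}.

\begin{prop}
If the states $\rho^x$ commute, then $\kappa_0(\W)\le\sqrt{2V(\W)}$.
\end{prop}

\begin{proof}
Write $W(y|x)$ for the classical channel, and take the POVM to be diagonal, with entries $\Pi_m(y^n)$. Given $M=m$, let $Y^n$ be the channel output. Draw $\tilde Y^n$ independently with law $W^n(y^n|x^n(m))\Pi_m(y^n)/p_m$. The average relative entropy of this law with respect to that of $Y^n$ is $D=\E\log(\Pi_M(\tilde Y^n)/p_M)$. Since $H(M|\tilde Y^n)\le-\E\log\Pi_M(\tilde Y^n)$, we have
\[
H(M|\tilde Y^n)+D\le L .
\]
Put $U_i=(\tilde Y^{i-1},Y_{i+1}^n)$. Telescoping gives
\[
H(M|Y^n)-H(M|\tilde Y^n)=\sum_i\big(I(M;\tilde Y_i|U_i)-I(M;Y_i|U_i)\big).
\]

Let $D_i$ be the average relative entropy of the law of $\tilde Y_i$ given $(M,U_i)$ with respect to $W(\cdot|X_i)$. By the chain rule, $\sum_iD_i=D$. With $Z_i(y)=\log\big(W(y|X_i)/\Pr[Y_i=y|U_i]\big)$,
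\[
I(M;Y_i|U_i)=\E Z_i(Y_i),\qquad I(M;\tilde Y_i|U_i)\le D_i+\E Z_i(\tilde Y_i).
\]
Let $\bar Z_i=Z_i(Y_i)-\E[Z_i(Y_i)|M,U_i]$. Conditioning on $U_i$ shows that $\E\bar Z_i^2\le V(\W)$ and $\E\e^{|Z_i(Y_i)|}\le d+1$. The latter bound implies $\E\e^{|\bar Z_i|/2}\le d+1$.

For $0<t\le\frac14$, apply the Donsker--Varadhan inequality given $(M,U_i)$, and then Jensen's inequality. This yields
\[
\E Z_i(\tilde Y_i)-\E Z_i(Y_i)\le\frac{D_i+\log\E\e^{t\bar Z_i}}t\le\frac{D_i}t+\frac t2V(\W)+O_d(t^2).
\]
Summing over $i$, we obtain $H(M|Y^n)\le L+L/t+ntV(\W)/2+O_d(nt^2)$. Take $t=u/\sqrt n$, let $n\to\infty$, and optimize over $u>0$.
\end{proof}

\end{document}
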